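# Complexity of Average-Reward Planning with One Hidden Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov decision processes described by state variables and operators are a standard model of probabilistic planning. The policy existence problem asks whether some policy earns at least a given average reward. For unrestricted history-dependent policies it is known to be EXP-complete when every variable is observed, and undecidable in general. We show that it is $\Sigma^1_1$-complete, and hence outside the arithmetical hierarchy, as soon as one Boolean variable is hidden. This holds with rational probabilities, rewards 0 and 1, and the threshold 1/2. Some of these instances have an optimal policy but no computable, or even hyperarithmetical, one. We also determine the other entries of Rintanen's classification that lacked matching bounds: without observations, policy existence is PSPACE-complete for stationary policies and $\Sigma^1_1$-complete for history-dependent ones. Finally, NEXP-completeness for stationary policies already holds with one hidden variable.

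## 1 Introduction

A Markov decision process (MDP) models an agent whose actions have random effects. When the agent operates indefinitely, its policy is naturally judged by the reward it earns per step. In AI planning the states are valuations of Boolean variables. The agent may observe all of them, some of them (a POMDP), or none (a UMDP).

Rintanen [2001] classified the resulting policy existence problems. He proved EXP-completeness for MDPs and NEXP-completeness for stationary policies of POMDPs. Stationary policies of UMDPs, and policies of polynomial size, were left between PSPACE and EXP. For history-dependent policies of UMDPs and POMDPs his classification records undecidability, due to Madani *et al.* [1999].

Later work has shown that near-optimal behavior is only mildly undecidable. Chatterjee *et al.* [2022] proved that finite-memory policies approach the optimal average reward, so that the approximation problem is recursively enumerable. This leaves open how hard it is to decide whether a threshold is attained. The closest result on that question is by Chadha *et al.* [2011], who showed that threshold problems for probabilistic Büchi automata reach the analytical hierarchy. There the whole state of the automaton is hidden.

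Another line of work limits the hidden information. Emptiness of probabilistic automata is undecidable for a small fixed number of states, but decidable for two states (see [Rote, 2024]). Raskin and Sankur [2014] studied MDPs with one of two unknown transition functions. They gave polynomial algorithms for the qualitative problems, proved NP-hardness and approximability of the quantitative ones, and observed that optimal values need not be attained. Approximability extends to more transition functions [Chatterjee *et al.*, 2025] and to reachability in posterior-deterministic POMDPs [Fijalkow *et al.*, 2026].

Our main result, Theorem 16, is that one hidden Boolean variable makes history-dependent policy existence $\Sigma^1_1$-complete. It is tight in two senses. Without hidden variables the problem is in EXP, and with any number of them it is in $\Sigma^1_1$. The number of observed variables is not restricted.

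Three shorter proofs complete the classification, and they stay closer to earlier work. The PSPACE bound uses the method that Littman *et al.* [1998] applied to the goal probabilities of looping plans. The NEXP bound modifies Rintanen's reduction, which follows Mundhenk *et al.* [2000]. The result on history-dependent policies of UMDPs is an average-reward counterpart of that of Chadha *et al.*

Section 2 defines the planning problems and Section 3 recalls the facts we need from complexity theory. Section 4 contains the results and their proofs, and Section 5 concludes.

## 2 Probabilistic Planning with Average Rewards

All probabilities, rewards and thresholds in an input are rational numbers written in binary.

### 2.1 Definition of MDPs

**Definition 1** *A POMDP consists of finite sets of states and actions, an initial state, a successor distribution and a reward for every state and action, and a partition of the states into observations.*

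**Definition 2** *A (history-dependent) policy is any function from finite sequences of observations to actions. It is stationary if it depends only on the latest observation.*

The *average reward* of a policy is the limit, as $N\to\infty$, of the expected mean of its first $N$ rewards. *Policy existence* asks, for a POMDP and a threshold $c$, whether some policy has average reward at least $c$. A policy is *optimal* if it attains the supremum of the average rewards. In all our reductions the limit exists for every policy, and the results remain true for the lower or upper limit.

### 2.2 Concise Representation of MDPs

We use the representation of Rintanen [2001].

**Definition 3** *In a concise POMDP the states are the valuations of finitely many Boolean variables. Each variable is either observed or hidden. An action is an operator with a precondition and a set of conditional effects. Each conditional effect consists of a condition and a probability distribution over sets of literals. Preconditions, conditions and the states in which an action earns its reward are given by circuits. A concise MDP has no hidden variable, and a concise UMDP has no observed variable.*

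An operator may be applied only where its precondition holds. Each effect whose condition holds then independently draws a set of literals, and these become true. Effects that could conflict must have mutually exclusive conditions.

An explicit POMDP whose states are pairs of an observed and a hidden component is easily put in this form. Encode both components in binary, and give every operator one conditional effect per state.

### 2.3 Concise Representation of Policies

**Definition 4** *A concise policy consists of finitely many memory bits with initial values, and of circuits that compute the action and the next memory contents from the observed variables and the current memory.*

Concise policies can be enumerated and evaluated, so their existence is recursively enumerable. Our $\Sigma^1_1$-completeness results concern the unrestricted policies of Definition 2.

## 3 Complexity Classes

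PSPACE, EXP and NEXP have their usual meanings, with hardness under polynomial-time many-one reductions. In *succinct 3SAT*, a circuit maps an $n$-bit clause number and a position $j\in\{1,2,3\}$ to the $n$-bit variable number and the sign of the $j$th literal. Satisfiability of the formula so described is NEXP-complete [Papadimitriou and Yannakakis, 1986].

The characteristic polynomial of an integer matrix is computable by uniform circuits of polylogarithmic depth [Berkowitz, 1984], and therefore in polylogarithmic space [Borodin, 1977].

A set is in $\Sigma^1_1$ if it has the form $\{e:\exists f\,R(e,f)\}$, where $f$ ranges over functions $\mathbb N\to\mathbb N$ and $R$ is arithmetical. The complements of such sets form $\Pi^1_1$. Hardness refers here to computable many-one reductions. A $\Sigma^1_1$-hard set is not in $\Pi^1_1$, and in particular it is not arithmetical. By a theorem of Kleene, restricting $f$ to hyperarithmetical functions yields a set in $\Pi^1_1$ [Sacks, 1990].

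A *two-counter machine* has finitely many locations, an initial location $\ell_0$, and finitely many instructions $(\ell,\mathit{op},\ell')$. An operation increments a counter, decrements a counter that must be positive, or requires a counter to be zero. Several instructions may leave one location. A run is *recurring* if it starts at $\ell_0$ with both counters zero and visits $\ell_0$ infinitely often.

**Theorem 5** ([Alur and Henzinger, 1994]) *Deciding whether a two-counter machine has a recurring run is $\Sigma^1_1$-hard.*

## 4 Complexity Results

Table 1 gives the classification. Every entry is a completeness result.

| | stationary | history-dependent |
|---|---|---|
| UMDP | PSPACE (T6) | $\Sigma^1_1$ (T9) |
| MDP | EXP | EXP |
| POMDP, one hidden variable | NEXP (T7) | $\Sigma^1_1$ (T16) |
| POMDP | NEXP | $\Sigma^1_1$ (T16) |

Table 1: Policy existence under average rewards. Entries without a theorem number are from [Rintanen, 2001].

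### 4.1 Stationary and Small Policies

**Theorem 6** *Stationary policy existence for concise UMDPs is PSPACE-complete. So is the existence of a concise policy of size at most $s$ with average reward at least $c$ for a concise POMDP, when $s$ is given in unary.*

*Proof:* Hardness holds already with one action [Rintanen, 2001, Lemma 8]. In both problems the candidate policies can be enumerated in polynomial space, so it suffices to evaluate one of them.

A policy induces a Markov chain on the exponentially many pairs of a state and a memory value. Each entry of its transition matrix $T$ is computable in polynomial space, by summing over the choices made by the effects. A reachability test rejects policies that violate a precondition. Unreachable pairs at which the precondition fails are given self-loops.

Let $d$ be the product of the denominators of all probabilities in the input. Then $L=d(\mathrm{Id}-T)$ is an integer matrix. Scale the rewards and the threshold so that the reward vector $r$ is integral, and let $e$ be the unit vector of the initial pair. Put
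$$p(y)=\det(y\,\mathrm{Id}+L),\qquad q(y)=\det(y\,\mathrm{Id}+L+re^{\top}).$$
The average reward of a finite chain equals its Abel limit. By the matrix determinant lemma this is
$$\lim_{y\to0^+}y\,e^{\top}(y\,\mathrm{Id}+L)^{-1}r=\lim_{y\to0^+}\frac{y\,(q(y)-p(y))}{p(y)}.$$
Let $p_m$ be the lowest nonzero coefficient of $p$. As $L$ is singular, $m\ge1$. The limit is finite, so it equals $q_{m-1}/p_m$.

Computing these coefficients and comparing their ratio with $c$ takes space polylogarithmic in the size of the matrices. Matrix entries are recomputed when needed, so the total space is polynomial. □

**Theorem 7** *Stationary policy existence for concise POMDPs is NEXP-complete even with one hidden variable, which is set in the first step and never changes. It is NEXP-hard to distinguish best average reward 1 from best average reward at most 1/2.*

*Proof:* Membership is Lemma 10 of [Rintanen, 2001]. We reduce from succinct 3SAT. The observed variables hold a phase and an $n$-bit number $R$. The first step sets the hidden variable $y$ by a fair coin and enters the phase *draw*. There are three actions, numbered 1, 2 and 3.

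- In *draw*, all bits of $R$ are set by fair coins, and the phase becomes *pick*.
- In *pick*, action $j$ selects the $j$th literal of clause $R$. If its sign equals $y$, then $R$ is overwritten by its variable number and the phase becomes *answer*. Otherwise the phase becomes *draw*.
- In *answer*, action 1 means true and the others mean false. If the answer equals $y$, the phase becomes *draw*. Otherwise it becomes *fail* forever.

The reward is 0 in *fail* and 1 elsewhere. The operators have polynomial size.

A stationary policy selects one literal in each clause, and its answers form a truth assignment. If all selected literals are true, it never fails. Such a policy exists when the formula is satisfiable. Otherwise every policy selects some false literal. With probability 1/2 the sign of that literal equals $y$, and then the policy fails almost surely. □

### 4.2 History-Dependent Policies

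**Lemma 8** *History-dependent policy existence for concise POMDPs is in $\Sigma^1_1$, also when the threshold is a fixed computable real.*

*Proof:* A policy can be coded as a function $\mathbb N\to\mathbb N$. Relative to this function, one can compute the expected mean of the first $N$ rewards and check all preconditions for $N$ steps. It is therefore an arithmetical property of the policy that it is applicable and that these means converge to a limit at least $c$. □

The remaining reductions use two absorbing states, *win* and *lose*. The reward is 1 in *win* and 0 elsewhere. The average reward of any policy is then its probability of reaching *win*.

**Theorem 9** *History-dependent policy existence for concise UMDPs is $\Sigma^1_1$-complete, even for $c=1/2$.*

*Proof:* Membership is Lemma 8. Given a two-counter machine, let its counters $z_1,z_2$ range over all integers, and add a third counter $z_3$. After every decrement of $z_i$ insert the following block, using fresh locations:

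1. Decrement $z_i$ and increment $z_3$ any number of times, and test $z_i=0$.
2. Decrement $z_3$ and increment $z_i$ any number of times, and test $z_3=0$.

The block can be completed exactly when $z_i\ge0$, and it then restores the counters. The existence of a recurring run is thus preserved.

The actions of the UMDP are the instructions. Its first step goes to $(\ell_0,e)$, where $e$ is uniform on the ten-element set $\{\mathit{wait}\}\cup(\{1,2,3\}\times\{-1,0,1\})$. An instruction that does not start at the current location leads to *lose*. An instruction from $\ell$ to $\ell'$ that adds $d_i$ to $z_i$ acts as follows.

- It moves $(\ell,(i,j))$ to $(\ell',(i,j))$ with probability $2^{jd_i}/4$.
- It moves $(\ell,\mathit{wait})$ to $(\ell',\mathit{wait})$ with probability 1/2 if $\ell'=\ell_0$, and with probability 1 otherwise.

The remaining probability is split equally between *win* and *lose*, with one exception. At a test of $z_i$, probability 1/4 is shifted from *lose* to *win* in state $(\ell,(i,0))$, and probability 1/8 is shifted from *win* to *lose* in the states $(\ell,(i,\pm1))$.

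After $N$ consecutive legal instructions, $(\ell,(i,j))$ has probability $4^{-N}2^{jz_i}/10$. A test then changes the winning probability by
$$4^{-N}(2-2^{z_i}-2^{-z_i})/80,$$
which is zero if $z_i=0$ and negative otherwise. So the winning probability is at most 1/2. Equality holds exactly when all instructions are legal, all tests are true, and absorption is almost sure. Because of *wait*, the last condition says that $\ell_0$ is entered infinitely often. □

### 4.3 One Hidden Variable as a Register

With one hidden variable, the odds that it is true form a single real register. We first describe how this register can be manipulated.

**Definition 10** *A register system has finitely many modes, each with a finite nonempty set of actions. A terminal action has a payoff $g_0+g_1t$, where $t\ge0$ is the register. Any other action has a finite list of outcomes. An outcome has a weight $w>0$, an update $t\mapsto at+b$ with $a>0$ and $b\ge0$, and a successor mode. All coefficients are rational, and the outcomes of each action satisfy*
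$$\sum w(1+b)\le\tfrac12,\qquad\sum wa\le1.$$
*An action is leaky if it is terminal or if $\sum wa\le\frac12$.*

A policy chooses an action after every sequence $h$ of outcomes. Let $u_h$ be the product of the weights along $h$, and let $t_h$ be the register after $h$. The *payoff* of the policy is the sum of $u_h(g_0+g_1t_h)$ over the histories $h$ at which it takes a terminal action.

**Lemma 11** *From a register system started with $t=0$ one can compute a rational $\eta>0$, depending only on the terminal payoffs, and a concise POMDP with one hidden variable, in which every policy has average reward*
$$\tfrac12-\tfrac12\Pr(\text{never absorbed})+\eta\cdot\text{payoff}.\tag{1}$$
*The hidden variable changes only from false to true, and only at outcomes with $b>0$. A leaky action causes absorption with probability at least 1/2.*

*Proof:* The observed part of the state records the last outcome, and hence the mode, or else it is the start, *win* or *lose*. The hidden variable $y$ is initially 0. An action that is unavailable in a mode behaves like a fixed available one.

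If $y=0$, an outcome occurs and leaves $y=0$ with probability $w$, and it occurs and sets $y=1$ with probability $wb$. If $y=1$, it occurs with probability $wa$. Unused probability is split equally between *win* and *lose*. A terminal action wins with probability $\frac12+\eta g_y$ and otherwise loses, where $\eta$ is small enough for these to be probabilities.

By induction, $h$ occurs with $y=0$ with probability $u_h$, and with $y=1$ with probability $u_ht_h$. Terminal histories are disjoint events. Hence the payoff series converges absolutely, and (1) follows. □

We also start systems in an arbitrary mode $q$ with register $t$, meaning that $y=1$ has odds $t:1$. Let $V(q,t)$ be the supremum of the payoffs. The *value* of an action is $g_0+g_1t$ or $\sum wV(q',at+b)$, and $V(q,t)$ is the largest value of an action of $q$.

A function on $[0,\infty)$ is *realizable* if it is the value of a leaky action that enters a closed collection of modes with only leaky actions, and this value is always attained.

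Values are convex in $t$, so we cannot simply charge a penalty such as $|t-150|$. We shall subtract penalties from a convex function that has enough breakpoints to absorb them. The next lemma supplies the breakpoints. It uses affine updates to process digits, a device that goes back to Rabin [1963].

Fix $B=30^4$, $\sigma=1/(8B)$ and $\rho=\sigma^2$. Write $z_+=\max(z,0)$, and call $(v-t)_+$ a *hinge* at $v$. For $\kappa:\mathbb Z\to\mathbb Q_{\ge0}$ of period $B$, define
$$G_\kappa(t)=\Big(\frac B\sigma-1\Big)\sum_{k,i\ge1}\sigma^{k+i}B^{-i}\sum_{0\le m<B^i}\kappa(m)\,(m-B^kt)_+ .$$

**Lemma 12** *The function $G_\kappa$ is finite, nonnegative and nonincreasing on $[0,\infty)$. Moreover:*

*(a) It is rational at the integers in $[1,B]$.*

*(b) On $[1,B]$ it differs by an affine function from*
$$\sum_{k\ge1}\rho^k\sum_{B^k<m<B^{k+1}}\kappa(m)\,(mB^{-k}-t)_+ .$$

*(c) If $\varphi$ is a maximum of finitely many rational affine functions, then $\varphi+G_\kappa$ is realizable.*

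*Proof:* The term with indices $k,i$ is $O(\sigma^{k+i}B^i)$, so the series converges. Every term is nonnegative and nonincreasing.

(a) Terms with $i\le k$ vanish. For $i>k$, the inner sum runs over $m=B^kt+Bj+d$ with $0\le d<B$ and $0\le j<(B^i-B^kt)/B$, and the summand is $\kappa(d)(Bj+d)$. It is thus a rational polynomial of degree at most 2 in $B^i$ and $B^k$. Summing over $k\ge1$ and $i-k\ge1$ gives finitely many products of convergent geometric series with rational ratios.

(b) Summands with $m\le B^k$ or $m\ge B^{k+1}$ are affine on $[1,B]$. Any other $m$ occurs exactly for $i\ge k+1$. The coefficient of $\kappa(m)(mB^{-k}-t)_+$ is therefore
$$\Big(\frac B\sigma-1\Big)\sigma^kB^k\sum_{i\ge k+1}(\sigma/B)^i=\rho^k.$$

(c) A mode *down* has one action with two outcomes of weight $\sigma$. One applies $t\mapsto Bt$ and stays. The other applies $t\mapsto Bt+1$ and enters a second phase.

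In the second phase the only action has two outcomes of weight $\sigma$ for each digit $d\in\{0,\dots,B-1\}$. Both apply $t\mapsto(t+B-1-d)/B$. One continues the phase and the other ends it. The first digit $d_0$ is kept in the mode. At the end there are two terminal actions, paying 0 and $(B/\sigma-1)\kappa(d_0)(1-t)$. All these actions satisfy Definition 10 and are leaky.

Start with register $t$. After $k$ steps of the first phase and digits $d_0,\dots,d_{i-1}$, the weight is $\sigma^{k+i}$ and the register is $1+(B^kt-m)/B^i$, where $m=\sum_jd_jB^j$. Always choosing the better terminal action therefore gives $G_\kappa(t)$.

Finally, take an action with two outcomes of weight 1/4 that leave $t$ unchanged. One enters this construction for $4\kappa$. The other enters a mode whose terminal payoffs are the affine pieces of $4\varphi$. □

Now fix
$$I=[5,B/5],\quad J=[30,B/30],\quad x_*=150,\quad\Lambda=\{1,2,3,5,\tfrac12,\tfrac13,\tfrac15\}.$$
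For $\lambda\in\Lambda$ we have $\lambda J\subseteq I$ and $\lambda I\subseteq[1,B]$.

**Lemma 13** *There are functions $U$, $E_*$ and $E_\lambda$ for $\lambda\in\Lambda$, an integer $K\ge B$, and a rational $0<\varepsilon\le K^{-2}$ with the following properties.*

*(a) $U$, $4E_*$ and all $4E_\lambda$ are realizable, and they are at most $K-t$ for every $t\ge0$.*

*(b) For $x\in I$,*
$$E_\lambda(x)=U(x)-\varepsilon U(\lambda x)-\tfrac12\operatorname{dist}(x,J),\qquad E_*(x)=U(x)-\tfrac12|x-x_*|.$$

*(c) $U\ge0$ on $[1,B]$, and $U,E_*,E_\lambda\ge1$ on $I$.*

*(d) $U(x_*)$ is rational.*

*Proof:* Let $D(t)=\sum_{m=1}^B(m-t)_+$, let $G_1$ be $G_\kappa$ for the constant $\kappa=1$, and put
$$U(t)=2(B-t)+D(t)+G_1(t).$$
Lemma 12(a) gives (d).

Up to an affine function, $U$ on $[1,B]$ is the sum over $k\ge0$ and $m$ of the hinges at $m/B^k\in(1,B)$, with coefficients $\rho^k$. Since $(v-\lambda x)_+=\lambda(v/\lambda-x)_+$, the function $U(\lambda x)$ on $I$ has its hinges at the points $m/(\lambda B^k)$, with coefficients $\lambda\rho^k$. There are two cases.

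- If $\lambda=1/p$ with $p\in\{1,2,3,5\}$, these points are $pm/B^k$. Let $\kappa_\lambda$ equal $\lambda$ on the multiples of $p$ and 0 elsewhere, and let $D_\lambda(t)=\sum_{m=1}^B\kappa_\lambda(m)(m-t)_+$.
- If $\lambda=p\in\{2,3,5\}$, they are $(B/p)m/B^{k+1}$. Let $\kappa_\lambda$ equal $p/\rho$ on the multiples of $B/p$ and 0 elsewhere, and let $D_\lambda=0$.

In both cases $\kappa_\lambda$ has period $B$. By Lemma 12(b) there is an affine function $A_\lambda$ such that
$$U(\lambda x)=A_\lambda(x)+D_\lambda(x)+G_{\kappa_\lambda}(x)\qquad(x\in I).$$
Evaluating at $x=30$ and $x=60$ shows that $A_\lambda$ has rational coefficients.

Choose an integer $K\ge4(U(0)+1)$. Then choose a positive rational $\varepsilon\le\min(K^{-2},\rho/5)$ so small that the coefficients of every $\varepsilon A_\lambda$ have absolute value at most 1. For all $t\ge0$ define
$$E_\lambda=U-\varepsilon(A_\lambda+D_\lambda+G_{\kappa_\lambda})-\tfrac12\operatorname{dist}(\cdot,J),\qquad E_*=U-\tfrac12|\cdot-x_*|.$$
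This gives (b).

Up to affine functions, $\operatorname{dist}(t,J)$ is the sum of the hinges at 30 and $B/30$, and $\frac12|t-x_*|$ is the hinge at $x_*$. Every hinge of $D$ therefore keeps a nonnegative coefficient in $E_\lambda$ and in $E_*$. Also $G_1-\varepsilon G_{\kappa_\lambda}=G_{1-\varepsilon\kappa_\lambda}$ and $1-\varepsilon\kappa_\lambda\ge0$. Realizability follows from Lemma 12(c). The bounds in (a) follow from
$$E_*(t)\le U(t)\le U(0)-2t,\qquad E_\lambda(t)\le U(t)-\varepsilon A_\lambda(t)\le U(0)+1-t.$$

For (c), note that $U(t)\ge2(B-t)$, so $U\ge8B/5$ on $I$. The amounts subtracted in (b) are at most $1+B/10$. □

### 4.4 Simulation of Counter Machines

Fix an integer $C>2K$. Call a register value *regular* if it is $t=C^nx$ with an integer $n\ge0$ and $x\in I$. As $C>B$, this representation is unique. More generally, $C^mv$ with $m\in\mathbb Z$ and $v\in[1,B]$ is regular only if $m\ge0$ and $v\in I$. For regular $t$ put
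$$W(t)=C^{-n}U(x).$$

The number $x$ will hold the counters as prime exponents [Minsky, 1967], and these will be tested in side branches, as in [Lincoln *et al.*, 1992]. The exponent $n$ will be a clock that falls at every simulation step.

The key action is a random walk of the clock. It preserves $W$, and it causes no absorption when the hidden variable is true. An optimal policy can therefore wait for as large a clock value as it likes, but it cannot wait forever. This supplies the unbounded finite choice familiar from countable nondeterminism [Apt and Plotkin, 1986].

Write *cash*$(f)$ for an action that realizes $f$. For each $E$ among $E_*$ and the $E_\lambda$ there is a *probe mode* with two actions. One is *cash*$(4E)$. The other, *climb*, has a single outcome of weight $1/C$, which applies $t\mapsto t/C$ and stays in the mode.

The *main modes*, listed later, use four kinds of action. For a regular register $C^nx$, the last column defines when an action is *sound*.

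| action | outcomes | sound when |
|---|---|---|
| *step*$(\lambda;q_1,\dots,q_s)$ | weight $1/4$, $t$ unchanged, to the probe for $E_\lambda$; and for each $j$, weight $\varepsilon/(sC)$, $t\mapsto\lambda t/C$, to the main mode $q_j$ | $n\ge1$ and $x\in J$ |
| *verify* | weight $1/4$, $t$ unchanged, to the probe for $E_*$ | $x=x_*$ |
| *walk* | $t\mapsto Ct$ and $t\mapsto t/C$, each of weight $1/(C+C^{-1})$, to the same mode | $n\ge1$ |
| *cash*$(U)$ | as given by Lemma 13 | $n=0$ |

All actions satisfy Definition 10, and all but *walk* are leaky. For *walk*, $\sum wa=1$. After a sound action, the register is regular in every main successor mode.

**Lemma 14** *From a main mode with regular register $t$, every policy has payoff at most $W(t)$. A policy with payoff $W(t)$ takes only sound actions in main modes. Conversely, a policy that takes only sound actions in main modes, and is optimal after leaving them, has payoff $W(t)$.*

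*Proof:* We first show that in all main and probe modes, and for every $t>0$,
$$V(q,t)\le\min(K,K^2/t).\tag{2}$$
Let $\psi(t)$ be either $K$ or $K^2/t$. A *cash* action has value at most $K-t\le\psi(t)$. Every other action of these modes has $b=0$, $\sum w\le1$ and $\sum w/a\le1$, so that $\sum w\psi(at)\le\psi(t)$. By induction, the *cash* actions taken within $N$ steps contribute at most $\psi(t)$. There is no other source of payoff, and letting $N\to\infty$ proves (2).

Next, the probe for $E$ has value $4C^{-n}E(x)$ at a regular register $C^nx$, and this value is attained. For $n=0$, climbing gives at most $K/C<1$, so cashing is optimal. For $n\ge1$ we have $t>K$, so cashing has negative value, and the claim follows by induction.

Now consider a main mode with regular $t=C^nx$. Define the *nominal value* of an action like its value, but with $W$ in place of $V$ at main successors with a regular register. We claim that it is at most $W(t)$, with equality exactly when the action is sound.

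- For *cash*$(U)$ it is $W(t)$ if $n=0$, and negative otherwise.
- For *verify* it is $W(t)-\frac12C^{-n}|x-x_*|$.
- For *walk* with $n\ge1$ it is $(C^{-1}+C)W(t)/(C+C^{-1})=W(t)$. With $n=0$ it is at most $2K/C<1\le W(t)$.

For *step*, the probe contributes
$$W(t)-C^{-n}\big(\varepsilon U(\lambda x)+\tfrac12\operatorname{dist}(x,J)\big).$$
There are three cases for the main successors.

1. If $\lambda x\in I$ and $n\ge1$, they contribute exactly $\varepsilon C^{-n}U(\lambda x)$. The total is at most $W(t)$, with equality exactly when $x\in J$.
2. If $\lambda x\in I$ and $n=0$, they contribute at most $\varepsilon K/C<\varepsilon U(\lambda x)$. The total is less than $W(t)$.
3. If $\lambda x\notin I$, then $x<25$ or $x>B/25$, so $\operatorname{dist}(x,J)\ge5$. By (2) they contribute at most $\varepsilon K^2C^{-n}/(\lambda x)\le C^{-n}$. As $U(\lambda x)\ge0$, the total is again less than $W(t)$.

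This proves the claim.

Let $\delta$ be the supremum of $(V-W)_+$ over main modes and regular registers. It is finite by (2). The weights of an action sum to at most 1/2, so the claim gives $\delta\le\delta/2$. Hence $V\le W$.

If a policy has payoff $W(t)$, its first action has nominal value $W(t)$ and is sound. As all weights are positive, the policy also attains $W$ from every main successor. Induction gives soundness throughout.

Conversely, take a sound policy that is optimal after leaving the main modes. Its payoff from every main history lies in $[0,K]$. The supremum of the distance between this payoff and $W$ is therefore finite. By the claim it is at most half of itself, and so it is zero. □

We now list the main modes for a given two-counter machine. Let $p_1=2$ and $p_2=3$.

- The mode *pump* has the actions *walk*, *cash*$(U)$ and *step*$(1;\ell_0)$.
- The check mode $Z_i$ has *verify* and *step*$(\lambda;Z_i)$ for all $\lambda\in\Lambda\setminus\{p_i,1/p_i\}$.
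- The check mode $N_i$ has *verify* and *step*$(\lambda;N_i)$ for all $\lambda\in\Lambda\setminus\{p_i\}$.
- The mode *guard* has the single action *step*$(1;N_1)$.
- Every location $\ell$ is a mode. It has the actions *step*$(5;\ell)$ and *step*$(1/5;\ell)$, and one action for each instruction $(\ell,\mathit{op},\ell')$.

For the last of these, let $Q$ be the list $(\mathit{pump},\mathit{guard})$ if $\ell'=\ell_0$, and the list $(\ell')$ otherwise. An increment of counter $i$ is *step*$(p_i;Q)$, a decrement is *step*$(1/p_i;Q,N_i)$, and a zero test is *step*$(1;Q,Z_i)$.

**Lemma 15** *Start in pump with register $t_0=Cx_*$, and consider the policies that are absorbed almost surely. The supremum of their payoffs is $W(t_0)$. It is attained if and only if the machine has a recurring run.*

*Proof:* For the supremum, use the following policy. During the first $T$ actions, walk if $n\ge1$ and cash optimally if $n=0$. If still in *pump* afterwards, move to $\ell_0$ and repeat *step*$(5;\ell_0)$, always climbing in probes. Absorption is almost sure. The first $T$ actions are sound, and the histories still in *pump* after them have total weight at most $2^{-T}$. The payoff is thus at least $W(t_0)-2^{-T}K$. Lemma 14 gives the matching upper bound.

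*From a run to a policy.* Divide a recurring run into finite segments between consecutive visits to $\ell_0$. The policy executes one segment between consecutive stays in *pump*. Thus $x=x_*2^{z_1}3^{z_2}5^j$, where $z_1,z_2$ are the counters and $j$ is an integer.

Whenever $x\notin[x_*,5x_*)$ in a location or check mode, the policy first returns $x$ to this interval with one step by 5 or 1/5. It follows that $x$ always lies in $[x_*/3,15x_*]\subseteq J$. In a check mode the policy divides out the factors 2 and 3. The necessary actions are available because the run is legal. It arrives at $x_*5^j\in[x_*,5x_*)$, that is, at $x_*$, and verifies. Outside the main modes it acts optimally.

For a given segment these choices do not depend on $n$. Hence some number $M$ bounds the number of steps on every branch of the segment, including its checks and its guard. In *pump*, the policy walks until $n=0$ or $n>M$. In the first case it cashes, and in the second it executes the segment. All its actions are sound, so its payoff is $W(t_0)$.

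Every stretch of walks ends almost surely, since the clock leaves $\{1,\dots,M\}$ or the process is absorbed. All other actions are leaky. Hence absorption is almost sure.

*From a policy to a run.* Let a policy have payoff $W(t_0)$ and be absorbed almost surely. By Lemma 14 all its actions in main modes are sound. At every main history write $x=x_*2^{z_1}3^{z_2}5^j$ with integer exponents.

A sound step requires $n\ge1$ and lowers $n$ by one. In a check mode the policy must therefore eventually verify, and then $x=x_*$. By unique factorization and the choice of available actions, $Z_i$ is entered only with $z_i=0$, and $N_i$ only with $z_i\ge0$.

Every stay in *pump* begins with $n\ge1$. This is true at the start. At later entries *guard* is entered with the same register, and its only action requires $n\ge1$.

From the beginning of such a stay, some finite sequence of walk outcomes must lead the policy to take *step*$(1;\ell_0)$. Otherwise, by soundness, it would walk whenever $n\ge1$. The hidden variable is true with positive probability. In that event a walk causes no absorption, and it raises $n$ with probability $C^2/(C^2+1)>1/2$. The clock would then stay positive forever with positive probability, contradicting almost-sure absorption.

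Follow such a sequence of outcomes, and then follow the first main successor of every step. Location modes offer only steps, and the clock falls, so this path returns to *pump* after finitely many instructions. The last of them enters $\ell_0$. Repeating the argument gives an infinite sequence of instructions that visits $\ell_0$ infinitely often. Its counter values are $z_1,z_2$. The branches to $Z_i$ and $N_i$ show that all its tests and decrements are legal, so it is a recurring run. □

**Theorem 16** *History-dependent policy existence for concise POMDPs is $\Sigma^1_1$-complete. It remains so under all of the following restrictions together.*

1. *There is one hidden variable. It is initially false and never changes from true to false.*
2. *The reward is 1 after absorption in win and 0 otherwise.*
3. *The threshold is 1/2, and the supremum of the average rewards is exactly 1/2.*

*Proof:* Membership is Lemma 8. For hardness, add a start mode with register 0 to the system above. Its only action has two outcomes, both with weight $w_0=1/(4(1+t_0))$ and update $t\mapsto t+t_0$. One leads to *pump*. The other leads to a mode whose only action is terminal and pays the constant $-W(t_0)$. This constant is rational by Lemma 13(d).

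By Lemma 14 every payoff is now at most 0. Apply Lemma 11. By (1), every average reward is at most 1/2, with equality exactly when the payoff is 0 and absorption is almost sure. By Lemma 15 the supremum is 1/2, and it is attained exactly when the machine has a recurring run.

All numerical constants are independent of the machine, so the reduction is computable. Theorem 5 completes the proof. □

Randomization does not help in these instances. A randomized policy is a mixture of deterministic ones, so it wins with probability 1/2 only if some deterministic policy does.

**Corollary 17** *Some POMDP satisfying the restrictions of Theorem 16 has an optimal policy, but no hyperarithmetical optimal policy. In particular it has no computable one.*

*Proof:* Otherwise a machine would have a recurring run exactly when its POMDP has a hyperarithmetical policy with average reward at least 1/2. By Kleene's theorem this property is in $\Pi^1_1$, contradicting Theorem 5. □

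In Theorem 16 the hidden variable may change during the execution. It can be kept constant if we do not require the threshold to be rational.

**Theorem 18** *There is a computable real $c$ such that the existence of a history-dependent policy with average reward at least $c$ is $\Sigma^1_1$-complete for concise POMDPs whose only hidden variable is set in the first step and never changes. Deciding whether such a POMDP has an optimal policy is $\Sigma^1_1$-hard.*

*Proof:* Lemmas 14 and 15 use only parts (a)–(c) of Lemma 13. We obtain these with updates that have $b=0$.

Let $\gamma=1/140$. Take a mode with one action that has, for each $\mu\in\Lambda$, two outcomes of weight $\gamma$ with update $t\mapsto\mu t$. One stays in the mode. The other leads to a terminal choice among the affine pieces of $D$. The action is leaky. Its value $G$ is finite, nonnegative and nonincreasing, and
$$G(t)=\gamma\sum_{\mu\in\Lambda}(D+G)(\mu t).$$

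Put $U(t)=2(B-t)+D(t)+G(t)$ and $A_\lambda(t)=2(B-\lambda t)$. Choose $K$ and $\varepsilon$ as in Lemma 13, so that in particular $\varepsilon<\gamma$. Define $E_*$ and $E_\lambda$ for all $t$ by the formulas in part (b). Then
$$E_\lambda(t)=\Big(2(B-t)-\varepsilon A_\lambda(t)+D(t)-\tfrac12\operatorname{dist}(t,J)\Big)+\sum_{\mu\in\Lambda}\gamma_\mu\,(D+G)(\mu t),$$
where $\gamma_\lambda=\gamma-\varepsilon$ and $\gamma_\mu=\gamma$ for $\mu\ne\lambda$.

The first term is a maximum of finitely many rational affine functions. The second is realized like $G$, with the weights $\gamma_\mu$ in the first step. Scaling the terminal payoffs and combining the two as in Lemma 12(c) realizes $4E_\lambda$. The functions $U$ and $4E_*$ are realized in the same way. The estimates in the proof of Lemma 13 are unchanged.

Use the start mode of Theorem 16 with only the outcome that leads to *pump*. This is now the only outcome with $b>0$. By Lemmas 11, 14 and 15, the supremum of the average rewards is $c=\frac12+\eta w_0W(t_0)$, and it is attained exactly when the machine has a recurring run. The number $c$ does not depend on the machine. It is computable because the series for $G(x_*)$ converges geometrically. Membership is Lemma 8. □

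## 5 Conclusions

Every entry of the classification of average-reward policy existence now has matching upper and lower bounds. The whole increase in complexity from full to partial observability occurs at the first hidden variable. For stationary policies it leads from EXP to NEXP, and for unrestricted policies from EXP to $\Sigma^1_1$.

In the hard instances of Theorem 16 the optimal value is known, and the difficulty lies entirely in attaining it. Bounding the size of a concise policy by a polynomial brings the problem down to PSPACE, whatever is observed.

We have not determined whether $\Sigma^1_1$-hardness holds with a rational threshold and a single hidden variable that never changes. Theorem 16 provides the first restriction and Theorem 18 the second.

## References

[Alur and Henzinger, 1994] Rajeev Alur and Thomas A. Henzinger. A really temporal logic. *Journal of the ACM*, 41(1):181–204, 1994.

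[Apt and Plotkin, 1986] Krzysztof R. Apt and Gordon D. Plotkin. Countable nondeterminism and random assignment. *Journal of the ACM*, 33(4):724–767, 1986.

[Berkowitz, 1984] Stuart J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters*, 18(3):147–150, 1984.

[Borodin, 1977] Allan Borodin. On relating time and space to size and depth. *SIAM Journal on Computing*, 6(4):733–744, 1977.

[Chadha *et al.*, 2011] Rohit Chadha, A. Prasad Sistla, and Mahesh Viswanathan. Probabilistic Büchi automata with non-extremal acceptance thresholds. In *Verification, Model Checking, and Abstract Interpretation (VMCAI)*, 2011.

[Chatterjee *et al.*, 2022] Krishnendu Chatterjee, Raimundo Saona, and Bruno Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 47(1):100–119, 2022.

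[Chatterjee *et al.*, 2025] Krishnendu Chatterjee, Laurent Doyen, Jean-François Raskin, and Ocan Sankur. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960, 2025.

[Fijalkow *et al.*, 2026] Nathanaël Fijalkow, Arka Ghosh, Roman Kniazev, Guillermo A. Pérez, and Pierre Vandenhove. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473, 2026.

[Lincoln *et al.*, 1992] Patrick Lincoln, John Mitchell, Andre Scedrov, and Natarajan Shankar. Decision problems for propositional linear logic. *Annals of Pure and Applied Logic*, 56:239–311, 1992.

[Littman *et al.*, 1998] Michael L. Littman, Judy Goldsmith, and Martin Mundhenk. The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research*, 9:1–36, 1998.

[Madani *et al.*, 1999] Omid Madani, Steve Hanks, and Anne Condon. On the undecidability of probabilistic planning and infinite-horizon partially observable Markov decision problems. In *Proceedings of AAAI-99*, pages 541–548, 1999.

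[Minsky, 1967] Marvin L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[Mundhenk *et al.*, 2000] Martin Mundhenk, Judy Goldsmith, Christopher Lusena, and Eric Allender. Complexity of finite-horizon Markov decision process problems. *Journal of the ACM*, 47(4):681–720, 2000.

[Papadimitriou and Yannakakis, 1986] Christos H. Papadimitriou and Mihalis Yannakakis. A note on succinct representations of graphs. *Information and Control*, 71:181–185, 1986.

[Rabin, 1963] Michael O. Rabin. Probabilistic automata. *Information and Control*, 6(3):230–245, 1963.

[Raskin and Sankur, 2014] Jean-François Raskin and Ocan Sankur. Multiple-environment Markov decision processes. In *Proceedings of FSTTCS*, 2014. arXiv:1405.4733.

[Rintanen, 2001] Jussi Rintanen. Complexity of probabilistic planning under average rewards. In *Proceedings of the 17th International Joint Conference on Artificial Intelligence*, 2001.

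[Rote, 2024] Günter Rote. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv:2412.05198, 2024.

[Sacks, 1990] Gerald E. Sacks. *Higher Recursion Theory*. Springer-Verlag, 1990.
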